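\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\EE{\mathbb E}
\newcommand\RR{\mathbb R}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The Bound for Acceleration Follows\\ from the Bound for Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flammarion and Bach (2015) analyzed averaged gradient descent, accelerated gradient descent and the heavy-ball method on quadratic functions through one recursion with two step-sizes. Their main theorem bounds this recursion by a minimum of three terms, whether or not the iterates oscillate. We give a proof of a few lines, with no Lyapunov function: the term used for acceleration follows from a term used for averaging, by evaluating the characteristic polynomial at $1$. The same argument in the Euclidean norm gives the one additional estimate needed for their two theorems on noisy gradients. All bounds are obtained on a larger set of step-sizes, with equal or smaller constants.
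\end{abstract}

\section{Introduction}

Gradient descent is commonly modified in two ways. Momentum \citep{polyak,nesterov} speeds up the forgetting of the initial point, from $O(1/n)$ to $O(1/n^2)$ after $n$ iterations on a convex quadratic function. Averaging the iterates \citep{pj} keeps the slower rate, but is more tolerant of noise in the gradients.

\citet{fb} showed that on quadratic functions both belong to a single family, indexed by two step-sizes. Their convergence rates rest on one stability bound, their Theorem~2, whose Corollary~1 is their main deterministic result (we use the numbering of the arXiv version). The difficulty is that the closed form of the iterates is a quotient by the difference of two characteristic roots, which may be arbitrarily close. They obtain the accelerated rate from two Lyapunov functions, each valid on part of the parameter domain, and the averaged rate from a separate geometric summation.

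In this paper, we show that the geometric summation is enough. Write the roots as $r\pm\delta$ and let $u_n$ be the normalized iterate. The summation bounds $(1-r)u_n$, and the closed form bounds $\delta u_n$. The quantity that controls acceleration is exactly the difference of their squares.

The paper is organized around the following results:
\begin{itemize}
\item[--] Section~\ref{sec:setup} recalls the algorithms and reduces them to a scalar recursion.
\item[--] Section~\ref{sec:det} states the stability bound and the resulting rates. The complete proof, including the location of the roots, is Appendix~\ref{app:det}.
\item[--] Section~\ref{sec:noise} treats noisy gradients. The one further ingredient, a bound on $\sum_n u_n^2$, comes from the same identity and the triangle inequality (Appendix~\ref{app:noise}).
\end{itemize}
The proofs invoke no earlier result. Section~\ref{sec:related} says which of their ingredients were already known.

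\section{Two-Step-size Algorithms for Quadratic Functions}\label{sec:setup}

Let $f(\theta)=\frac12\langle\theta,H\theta\rangle-\langle q,\theta\rangle$ on $\RR^d$, where $H$ is symmetric, with orthonormal eigenvectors $p_1,\dots,p_d$ and positive eigenvalues $h_1,\dots,h_d$. The largest eigenvalue is $L$, and no lower bound on the others is assumed. The minimizer is $\theta_*=H^{-1}q$.

\subsection{Algorithms}

Fix step-sizes $\alpha,\beta\geq0$, not both zero. Starting from a deterministic point $\theta_1=\theta_0$, the algorithm of \citet{fb} computes, for $n\geq1$,
\begin{equation}\label{eq:theta}
\theta_{n+1}=\frac{2n}{n+1}\theta_n-\frac{n-1}{n+1}\theta_{n-1}
-\frac{n\alpha+\beta}{n+1}\,f'\bigg(\frac{n(\alpha+\beta)\theta_n-(n-1)\beta\theta_{n-1}}{n\alpha+\beta}\bigg).
\end{equation}
The choice $\alpha=0$ is averaged gradient descent, $\alpha=\beta$ is accelerated gradient descent with momentum $\frac{n-1}{n+1}$, and $\beta=0$ is a heavy-ball method with the same momentum.

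\subsection{Reduction to one dimension}

Let $\eta_n=n(\theta_n-\theta_*)$. Since $f'(\theta)=H(\theta-\theta_*)$, multiplying \eq{theta} by $n+1$ gives
\begin{equation}\label{eq:eta}
\eta_{n+1}=\big(2I-(\alpha+\beta)H\big)\eta_n-(I-\beta H)\eta_{n-1},
\qquad \eta_0=0,\quad \eta_1=\theta_0-\theta_*.
\end{equation}
In the coordinates $\eta_n^i=p_i^\top\eta_n$, the excess cost is
\begin{equation}\label{eq:cost}
f(\theta_n)-f(\theta_*)=\frac1{2n^2}\sum_{i=1}^d h_i(\eta_n^i)^2 .
\end{equation}
Fix $i$ and set $a=\alpha h_i$ and $b=\beta h_i$. Then $\eta_n^i=u_n\eta_1^i$, where
\begin{equation}\label{eq:u}
u_{n+1}=(2-a-b)u_n-(1-b)u_{n-1},\qquad u_0=0,\quad u_1=1.
\end{equation}
We write $u_n^i$ when the index matters. In all bounds below, a term with a zero denominator is read as $+\infty$.

\section{Convergence with Exact Gradients}\label{sec:det}

\subsection{Characteristic roots}

Let $r=1-\frac{a+b}2$, and let $\delta$ be a square root of $r^2-(1-b)$, so that $\delta$ is real or purely imaginary. The characteristic polynomial of \eq{u} is
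\[
X^2-(2-a-b)X+(1-b)=(X-r)^2-\delta^2,
\]
with roots $r_\pm=r\pm\delta$. Its values at $X=1$ and $X=0$ are
\begin{equation}\label{eq:key}
a=(1-r)^2-\delta^2,\qquad\qquad 1-b=r^2-\delta^2 .
\end{equation}

\subsection{Stability bound}

The first identity in \eq{key} leads to our main statement (proved in Appendix~\ref{app:det}).

\begin{theorem}\label{theo:main}
For $\alpha,\beta\geq0$ with $\alpha+\beta\leq2/h_i$, and all $n\geq0$,
\[
(\eta_n^i)^2\leq\min\bigg\{\frac{2(\eta_1^i)^2}{\alpha h_i},\ \frac{2n(\eta_1^i)^2}{(\alpha+\beta)h_i},\ \frac{4(\eta_1^i)^2}{(\alpha+\beta)^2h_i^2}\bigg\}.
\]
\end{theorem}

Substituting the first two terms in \eq{cost} gives the rates for function values.

\begin{corollary}\label{cor:det}
For $\alpha,\beta\geq0$ with $\alpha+\beta\leq2/L$, and all $n\geq1$,
\[
f(\theta_n)-f(\theta_*)\leq\min\bigg\{\frac{\|\theta_0-\theta_*\|^2}{\alpha n^2},\ \frac{\|\theta_0-\theta_*\|^2}{(\alpha+\beta)n}\bigg\}.
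\]
\end{corollary}

These statements call for a few comments:
\begin{itemize}
\item[--] They contain Theorem~2 and Corollary~1 of \citet{fb}, where $\alpha\geq0$ is implicit. The constants there are $(2,8,16)$ and $(1,4)$, against $(2,2,4)$ and $(1,1)$ here. Their additional hypotheses $\alpha\leq1/h_i$ and $\alpha\leq1/L$ are not needed.
\item[--] On this larger domain, no constant in Theorem~\ref{theo:main} can be lowered: all three bounds are equalities for $a=2$, $b=0$ and $n=1$.
\item[--] The proof never divides by $\delta$, so double roots need neither a separate formula nor a limiting argument. Real and complex roots are distinguished only in the one-line check that $|r_\pm|\leq1$.
\end{itemize}

\section{Convergence with Additive Noise}\label{sec:noise}

\subsection{Noisy recursion}

Suppose that step $n$ of \eq{theta} uses $f'(\cdot)-\eps_{n+1}$ in place of $f'(\cdot)$, where
\[
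\EE\eps_n=0,\qquad \EE[\eps_n\otimes\eps_m]=0\ \text{ for } n\neq m,\qquad \EE[\eps_n\otimes\eps_n]\preccurlyeq C.
\]
This adds $(n\alpha+\beta)\eps_{n+1}$ to the right-hand side of the recursion in \eq{eta}. With $\eps_n^i=p_i^\top\eps_n$, linearity gives, at any horizon $N\geq1$,
\begin{equation}\label{eq:duhamel}
\eta_N^i=u_N^i\eta_1^i+\sum_{k=1}^{N-1}(k\alpha+\beta)\,u_{N-k}^i\,\eps_{k+1}^i .
\end{equation}
The effect of the noise is therefore governed by sums of squares of the same sequence $(u_n)$.

\subsection{Unstructured noise}

Bounding these sums term by term with Theorem~\ref{theo:main} gives the next result. All proofs for this section are in Appendix~\ref{app:noise}.

\begin{theorem}[Noisy gradients]\label{theo:noise}
For $\alpha,\beta\geq0$ with $\alpha+\beta\leq2/L$, and all $N\geq1$, $\EE f(\theta_N)-f(\theta_*)$ is at most
\[
\min\bigg\{\frac{\|\theta_0-\theta_*\|^2}{\alpha N^2}+\frac{(\alpha N+\beta)^2}{\alpha N}\tr(C),\ \
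\frac{\|\theta_0-\theta_*\|^2}{(\alpha+\beta)N}+\frac{(\alpha N+\beta)^2}{2(\alpha+\beta)}\tr(C)\bigg\}.
\]
\end{theorem}

This contains Theorem~3 of \citet{fb}. Their first bound is the same, and their second has constants $(4,4)$ in place of $(1,\frac12)$.

\subsection{Structured noise}

In least-squares problems, $C$ is typically dominated by a multiple of $H$, and $\tr(CH^{-1})$ is the relevant measure of the noise. To exploit this, we use a bound on the sum of squares that does not grow with $N$.

\begin{proposition}\label{prop:sum}
For $a,b\geq0$ with $a+b\leq2$, the solution of \eq{u} satisfies $\sum_{n\geq0}u_n^2\leq\frac1{ab}$.
\end{proposition}

\begin{theorem}[Structured noisy gradients]\label{theo:struct}
For $\alpha,\beta\geq0$ with $\alpha+\beta\leq2/L$, and all $N\geq1$,
\begin{multline*}
\EE f(\theta_N)-f(\theta_*)\leq
\min\bigg\{\frac{\|\theta_0-\theta_*\|^2}{\alpha N^2}+\frac{(\alpha N+\beta)^2}{2\alpha\beta N^2}\tr(CH^{-1}),\\
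\frac{\|\theta_0-\theta_*\|^2}{(\alpha+\beta)N}+\frac{2(\alpha N+\beta)^2}{(\alpha+\beta)^2N}\tr(CH^{-1})\bigg\}.
\end{multline*}
\end{theorem}

We add three comments:
\begin{itemize}
\item[--] This contains Theorem~4 of \citet{fb}, whose four constants are $(1,1,4,8)$ in place of $(1,\frac12,1,2)$. Their hypotheses $\alpha\leq\frac1L$ and $\beta\leq\frac3{2L}-\frac\alpha2$ imply $\alpha+\beta\leq\frac2L$.
\item[--] Their second bias term is printed with an extra factor $L$. This is a misprint, and the discussion after their theorem uses the term without it. With that factor, the case $d=N=1$, $C=0$, $\alpha=0$, $\beta=1/L$ would give $L/2\leq4L^2$, which fails for small $L$.
\item[--] For $\alpha=1/(LN^s)$ with $s\in[0,1]$ and $\beta=1/L$, the first bound is at most $L\|\theta_0-\theta_*\|^2/N^{2-s}+2\tr(CH^{-1})/N^s$. This is their trade-off between acceleration and averaging.
\end{itemize}

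\subsection{Related work}\label{sec:related}

\paragraph{The original proof.}
The closest work is \citet{fb}. The rescaling of Section~\ref{sec:setup} and the bias-variance decomposition are taken from them, and they follow \citet{oc} in diagonalizing $H$. Their Lemmas~1 and~2 locate the roots. Their Lemma~5 bounds $u_{n+1}-ru_n$ and sums a geometric series, and we reuse that argument; our factor $4$ gain only comes from keeping a factor $\frac12$ in it.

Our contribution is the use of the first identity in \eq{key}, in two places. In Theorem~\ref{theo:main}, one line replaces their Lemmas~3 and~4, that is, two Lyapunov functions, a matrix inequality proved by convexity in $\beta$, and the check that two regions cover the domain. In Proposition~\ref{prop:sum}, a triangle inequality replaces their Lemma~7, which expands the sum into three geometric series and determines the sign of the remainder separately for real and complex roots. That lemma gives the exact value of the series, which is more than the convergence theorems require.

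\paragraph{Second-order recurrences.}
The sequences $u_n$ and $2(u_{n+1}-ru_n)$ are the two sequences of \citet{lucas}, and Eqs.~(\ref{eq:roots}) and~(\ref{eq:product}) below are classical identities between them. The left-hand side of \eq{product} is also the second Lyapunov function of \citet{fb}, who use it pointwise, for $\beta\leq\alpha$. For momentum methods on strongly convex quadratics, the peaks of such recurrences are studied by \citet{dkp} and \citet{msj}, and their stationary variance by \citet{mrj}.

\paragraph{Later analyses of these algorithms.}
\citet{orvieto} derives the $O(1/n^2)$ rate for $\beta=0$ and $\alpha<4/L$ from a conserved energy of the St\"ormer--Verlet scheme. \citet{bach} studies the cases $\alpha=\beta$ and $\beta=0$ asymptotically with the $z$-transform. \citet{dfb} average an accelerated method to obtain optimal bias and variance terms together. \citet{vf} treat the harder setting of multiplicative noise, under stronger restrictions on the step-sizes. To our knowledge, the deduction of the full two-parameter bound from \eq{key} has not appeared before.

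\section{Conclusion}

For the two-step-size recursion, acceleration needs no stability analysis of its own. The relation between $u_n$ and $u_{n+1}-ru_n$ is of first order, and controls $(1-r)u_n$ in both the supremum norm and the Euclidean norm. The identity $a=(1-r)^2-\delta^2$ turns the first of these estimates into the accelerated rate, and the second into the variance bound for structured noise. Like the original argument, ours is specific to quadratic functions and additive noise.

\appendix

\section{Proof of Theorem~\ref{theo:main}}\label{app:det}

The hypotheses give $a,b\geq0$ and $0\leq r\leq1$. By \eq{key}, we have $|r_\pm|\leq1$: if $\delta$ is real then $|\delta|\leq1-r$, and otherwise $|r_\pm|^2=1-b$.

\eq{u} can be written $u_{n+1}-r_\mp u_n=r_\pm(u_n-r_\mp u_{n-1})$. Iterating it, and setting $v_n=u_{n+1}-ru_n$, we get for all $n\geq0$ (with $0^0=1$)
\begin{equation}\label{eq:roots}
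v_n+\delta u_n=r_+^n,\qquad v_n-\delta u_n=r_-^n .
\end{equation}
Adding and subtracting gives $|v_n|\leq1$ and $|\delta u_n|\leq1$. Since $u_{n+1}=ru_n+v_n$ and $u_0=0$, it follows that $|u_n|\leq\sum_{k=0}^{n-1}r^k$, so that $|u_n|\leq n$ and $(1-r)|u_n|\leq1$. Using \eq{key} and $a+b=2(1-r)$, we conclude that
\begin{equation}\label{eq:three}
au_n^2=\big((1-r)u_n\big)^2-(\delta u_n)^2\leq2,\qquad
(a+b)u_n^2\leq2n,\qquad
(a+b)^2u_n^2\leq4 .
\end{equation}
As $\eta_n^i=u_n\eta_1^i$, these are the three bounds of the theorem. \qed

\section{Proofs of Section~\ref{sec:noise}}\label{app:noise}

\subsection{Proof of Proposition~\ref{prop:sum}}

We may assume $a,b>0$. Multiplying the two identities in \eq{roots} gives
\begin{equation}\label{eq:product}
v_n^2-\delta^2u_n^2=(1-b)^n .
\end{equation}
Fix an even $m\geq2$, and write $\|x\|^2=\sum_{n=0}^{m-1}x_n^2$ for a real sequence $x$. Since $u_0=0$, the shifted sequence $(u_{n+1})_n$ has norm at least $\|u\|$. The triangle inequality then gives $\|v\|\geq(1-r)\|u\|$. By Eqs.~(\ref{eq:key}) and~(\ref{eq:product}),
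\[
a\|u\|^2=(1-r)^2\|u\|^2-\delta^2\|u\|^2\leq\|v\|^2-\delta^2\|u\|^2=\frac{1-(1-b)^m}{b}\leq\frac1b ,
\]
where the last step uses that $m$ is even. Letting $m\to\infty$ proves the claim. \qed

\subsection{Proofs of Theorems~\ref{theo:noise} and~\ref{theo:struct}}

Let $c_i=p_i^\top Cp_i$ and $S_i=\sum_{n=0}^{N-1}(u_n^i)^2$. The noise variables in \eq{duhamel} are centered and uncorrelated, with variance at most $c_i$, and $0\leq k\alpha+\beta\leq\alpha N+\beta$. Taking expectations in \eq{cost} thus gives
\[
\EE f(\theta_N)-f(\theta_*)\leq\frac1{2N^2}\sum_{i=1}^dh_i(u_N^i\eta_1^i)^2
+\frac{(\alpha N+\beta)^2}{2N^2}\sum_{i=1}^dc_ih_iS_i .
\]
The first term is the excess cost without noise, which Corollary~\ref{cor:det} bounds. For the second, we sum each inequality of \eq{three} over $n<N$, and also apply Proposition~\ref{prop:sum}, to get
\[
h_iS_i\leq\min\bigg\{\frac{2N}{\alpha},\ \frac{N^2}{\alpha+\beta},\ \frac{4N}{(\alpha+\beta)^2h_i},\ \frac1{\alpha\beta h_i}\bigg\}.
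\]
Since $\sum_ic_i=\tr(C)$, the first two entries give Theorem~\ref{theo:noise}. Since $\sum_ic_i/h_i=\tr(CH^{-1})$, the last two give Theorem~\ref{theo:struct}. \qed

\end{document}
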